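\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[in]{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\df}{\stackrel{\text{def}}{=}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\VCN}{VCN}
\DeclareMathOperator{\dist}{dist}

\title{Local algorithms, mod 2 cycles, and the threshold\\ for sample completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coregliano and Malliaris proved that a class of finite $\VCN_{k,k}$-dimension can be completed from a random
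$\rho$-fraction of a $k$-dimensional grid, provided the side of the grid exceeds a power of $1/\rho$. Their exponent
is exponential in $k$. We show that for algorithms that compute each entry from boundedly many revealed labels, the
optimal exponent is exactly $(2^k-2)/k$. The lower bound holds for a class of dimension one that unrestricted
algorithms learn with exponent $1$, and it extends to low-degree polynomials and to the sum-of-squares hierarchy. The
matching algorithm handles every class of finite dimension and tolerates adversarial labels. Given the patterns of the
class on grids of bounded size, it runs in polynomial time.
\end{abstract}

A recommender system that is asked for one missing rating would like to answer by consulting a handful of known ones.
It might look up a film the user has rated, a second user who rated the same film, and that user's opinion of the film
in question. How sparse can the data become before every procedure of this kind stops working?

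The \emph{sample completion learning} of Coregliano and Malliaris~\cite{CM25} is a general setting for this question.
A learner sees each label of a grid $[m]^k$ with probability $\rho$ and must recover nearly all the others. They
proved that this is possible for large $m$ exactly when the hypothesis class has finite $\VCN_{k,k}$-dimension $d$.
For fixed accuracy, they show that $m=\widetilde O(\rho^{-2(d+1)^{k-1}})$ suffices, using a learner with unlimited
resources.

We determine how far this exponent can be lowered by algorithms that consult boundedly many labels per answer. It can
be brought arbitrarily close to $(2^k-2)/k$ for every $d$, and it cannot be brought below that value even for $d=1$.
The extremal example is a parity class, so at the level of exponents the result reads:
\begin{quotation}\noindent\it
  Once the data are dense enough to complete parities locally, they are dense enough to complete every learnable
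  class locally.
\end{quotation}

Sections~\ref{sec:informal}--\ref{sec:Netflix} describe the results and their background. The formal development
starts in Section~\ref{sec:defs} and does not depend on them.

\section{Informal exposition}\label{sec:informal}

\subsection*{Local sample completion}

Call an algorithm \emph{$D$-local} if it reads at most $D$ revealed labels to produce any one entry of its answer. It
knows the class, the sample points and the positions of all revealed entries, and it may compute for as long as it
likes to decide which labels to read. Put $\theta=k/(2^k-2)$ and fix a small $\eta>0$. We prove that the following
transition takes place as $m\to\infty$.
\begin{itemize}
\item At $\rho=m^{-\theta+\eta}$, every class of finite dimension can be completed to any fixed accuracy by an
  $O(1)$-local algorithm, even when the labels are adversarial.
\item At $\rho=m^{-\theta-\eta}$, there is a class of dimension one on which every $m^\eta$-local algorithm has
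  expected error $1/2-o(1)$, even without noise. Polynomials of degree $m^\eta$ in the labels fail too, as does the
  sum-of-squares relaxation of degree $\Omega(m^\eta/\log m)$.
\end{itemize}
The exponents of $1/\rho$ in the required side length compare as follows.
\begin{center}
\begin{tabular}{l|cccc|c}
 & $k=2$ & $k=3$ & $k=4$ & $k=5$ & general $k$\\ \hline
Bound of~\cite[Proposition~8.2]{CM25} for $d=1$ & $4$ & $8$ & $16$ & $32$ & $2^k$\\
Optimal for local algorithms, any $d\geq1$ & $1$ & $2$ & $7/2$ & $6$ & $(2^k-2)/k$\\
Unrestricted algorithms on our hard class & $1$ & $1$ & $1$ & $1$ & $1$
\end{tabular}
\end{center}

\subsection*{Earlier and present work}

Chernikov and Towsner~\cite{CT20,CT25} showed that the members of a binary class of finite dimension are approximately
Boolean combinations of boundedly many fixed sets and sets of lower arity. This gives covers of size
$2^{O(m^{k-1})}$, and exhaustive search through such a cover learns from $O(m^{k-1})$ entries. The barrier we find, at
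$m^{k-\theta}$ entries, is therefore not a statistical one when $k\geq3$. It also lies above the familiar barrier of
$m^{k/2}$ entries for noisy completion of low-rank tensors, studied by Barak and Moitra~\cite{BM16}.

Our lower bounds concern short cycles in random simplicial complexes. For $2$-complexes, which correspond to $k=3$,
Dotterrer, Guth and Kahle~\cite{DGK18} found the transition at density $m^{-1/2}$, with a stronger bound on the length
of cycles than ours. In higher dimension we use the balanced lower bound theorem~\cite{GKN11,KN16}, in the form proved
by Oba~\cite{Oba23}. Newman and Pavelka~\cite{NP24} used the balanced lower bound theorem in random partite complexes
before us, and reached the same exponent $\theta$ in their conditional bound for the Tur\'an number of spheres. Other
borrowed techniques are credited where they appear.

The contributions of this paper are the lower bounds for sample completion in every arity and the algorithm that meets
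them for all classes of finite dimension. To our knowledge, neither was known.

\section{More technical exposition}\label{sec:tech}

\subsection*{An example}

Take $k=3$ and consider all arrays of the form $y(a,b,c)=u(a,b)\,u'(b,c)\,u''(a,c)$, where the three factors take
values in $\{\pm1\}$. The eight labels of any $2\times2\times2$ box multiply to $1$. Hence the class has dimension
one, and an entry can be recovered from the seven other corners of a box. About $m^3\rho^7$ such boxes are available.

One can do better by leaving the opposite corner unrevealed and recovering it from a second box, and so on. A
\emph{chain} of $L$ boxes has $3L$ free coordinates and uses $6L+1$ revealed entries. In arity $k$ the expected number
of available chains is about
\[
  m^{kL}\rho^{(2^k-2)L+1},
\]
so the density at which they appear approaches $m^{-\theta}$ as $L$ grows.

\subsection*{Brief notes on the proofs}

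For the lower bound we must rule out configurations more economical than chains. A minimal set of entries that
determines another entry forms, together with it, a minimal mod $2$ cycle. The balanced lower bound theorem implies
that no such cycle has more vertices for its size than a chain does. We count cycles by exploring them one entry at a
time, and find that below the threshold most entries lie on no short one.

For the upper bound we must make use of chains in a class that satisfies no parity identities. For any bounded array
$f$, the product of $f$ along a random chain from $\alpha$ has non-negative correlation with $f(\alpha)$, on average
over $\alpha$. This correlation is bounded away from zero unless $f$ has small box norm. We apply this to the residual
of a current prediction and take a small step in the resulting direction. After boundedly many steps the residual
looks random to all sets of lower arity, and hence to all hypotheses.

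\subsection*{Scope of the results}

We work in the partite setting with the $0/1$-loss. Our algorithm is improper, meaning that its output need not belong
to the class, and the constant $D$ it achieves is very large. The lower bounds apply to proper and improper algorithms
alike.

The lower bounds are unconditional, but they do not cover all polynomial-time algorithms. Indeed, Gaussian elimination
completes the example above from $O(m^{k-1})$ entries if there is no noise. We prove that the exponent is optimal for
local algorithms and for low-degree polynomials; for sum-of-squares we prove only the lower bound.

\section{Connection to Netflix problems}\label{sec:Netflix}

For $k=2$, a chain is a path of known ratings that alternates between users and films. Such paths underlie the
iterative collaborative filtering of Borgs, Chayes, Lee and Shah~\cite{BCLS17} for low-rank latent variable models.
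Our upper bound shows that $m^\eta$ ratings per user are enough for path-based prediction to compete with
\emph{every} class of finite $\VCN_{2,2}$-dimension. In this case locality costs almost nothing.

The situation changes when ratings have a third coordinate, such as the occasion on which a film is watched. The
example of Section~\ref{sec:tech} involves only pairwise interactions and can be learned from $O(m^2)$ ratings.
Every $O(1)$-local method needs $\Omega(m^{5/2})$.

\section{Definitions}\label{sec:defs}

Throughout, $k\geq2$, $\NN=\{0,1,\ldots\}$, $[m]=\{1,\ldots,m\}$ and
\[
  \kappa=\kappa_k\df\frac{2^k-2}{k},\qquad \theta\df\frac1\kappa\leq1.
\]
We write $\oplus$ for symmetric difference. A \emph{$\rho$-random} set contains each point of $[m]^k$ independently
with probability $\rho$. For arrays $y,y'$ on $[m]^k$, the fraction of points where they differ is $\dist(y,y')$.

\subsection{Definitions from sample completion}

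\begin{definition}[Following~\cite{CM25}]
  Let $\Lambda$ be finite and let $\cH$ be a non-empty class of functions
  $\Omega_1\times\cdots\times\Omega_k\to\Lambda$.
  \begin{enumerate}
  \item Put $\cE_m(\Omega)\df\prod_i\Omega_i^m$. The \emph{pattern} of $H\in\cH$ on $x\in\cE_m(\Omega)$ is the array
    $\alpha\mapsto H((x_1)_{\alpha_1},\ldots,(x_k)_{\alpha_k})$ on $[m]^k$. The set of these patterns is $\cH_x$.
  \item $\VCN_{k,k}(\cH)$ is the supremum of the $n$ such that, for some $x\in\cE_n(\Omega)$, the set $\cH_x$ contains
    a product $\prod_{\alpha\in[n]^k}\Lambda_\alpha$ of two-element subsets of $\Lambda$.
  \item A \emph{completion algorithm} receives $\rho\in(0,1)$, a point $x\in\cE_m(\Omega)$, a $\rho$-random set $R$,
    the restriction to $R$ of some $y\in\Lambda^{[m]^k}$, and an independent random seed. It returns
    $\widehat y\in\Lambda^{[m]^k}$.
  \item The algorithm \emph{$(\epsilon,\delta)$-learns $\cH$ at $(m,\rho)$} if
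    $\PP[\dist(\widehat y,y)\leq\epsilon]\geq1-\delta$ whenever $x\sim\bigotimes_i\mu_i^m$ for probability measures
    $\mu_i$ on $\Omega_i$ and $y$ is the pattern on $x$ of a fixed $F\in\cH$.
  \item It does so \emph{adversarially} if for every $x$ and every $y$,
    \[
      \PP\Bigl[\dist(\widehat y,y)\leq\min_{h\in\cH_x}\dist(h,y)+\epsilon\Bigr]\geq1-\delta.
    \]
  \end{enumerate}
\end{definition}

\subsection{Cycles and the parity class}

\begin{definition}
  A \emph{line} is a subset of $\NN^k$ obtained by fixing $k-1$ coordinates. The \emph{grid lines} are the $km^{k-1}$
  lines that meet $[m]^k$. Let $Z\subseteq\NN^k$ be finite.
  \begin{enumerate}
  \item The \emph{vertices} of a point $\alpha$ are the $k$ pairs $(i,\alpha_i)$, and those of a line are the $k-1$
    pairs shared by its points. We write $v(Z)$ for the number of vertices of points of $Z$.
  \item The \emph{boundary} $\partial Z$ is the set of lines containing an odd number of points of $Z$. Thus
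    $\partial(Z\oplus Z')=\partial Z\oplus\partial Z'$. We abbreviate $\partial\{\alpha\}$ to $\partial\alpha$.
  \item A \emph{cycle} is a non-empty $Z$ with $\partial Z=\varnothing$. A \emph{circuit} is an inclusion-minimal
    cycle, and a set is \emph{acyclic} if it contains no cycle. Every cycle is a disjoint union of circuits.
  \item A point $\alpha$ is \emph{$D$-determined} by $R$ if $\partial Z=\partial\alpha$ for some $Z\subseteq R$ with
    $|Z|\leq D$.
  \end{enumerate}
\end{definition}

\begin{definition}[Parity class]
  For signs $u_\ell\in\{\pm1\}$ indexed by lines, write $u^B\df\prod_{\ell\in B}u_\ell$. Similarly, write
  $y^Z\df\prod_{\alpha\in Z}y_\alpha$. The \emph{parity class} $\cP$ consists of the functions $\NN^k\to\{\pm1\}$ of
  the form $\alpha\mapsto u^{\partial\alpha}$, where all but finitely many $u_\ell$ equal $1$. Their restrictions to
  $[m]^k$ are the \emph{parity patterns}.
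\end{definition}

Every member of $\cP_x$ is a parity pattern. All parity patterns occur if no $x_i$ has a repeated coordinate.

\subsection{Restricted algorithms}

\begin{definition}\label{def:restricted}
  \leavevmode
  \begin{enumerate}
  \item A completion algorithm is \emph{$D$-local} if, for every fixed $\rho$, $x$, $R$, seed and $\alpha$, the value
    $\widehat y_\alpha$ is computed by a decision tree of depth at most $D$ that queries labels in $R$.
  \item For $\Lambda=\{\pm1\}$, a \emph{degree-$D$ estimator} has the same input and a real-valued output. For every
    fixed $\rho$, $x$, $R$, seed and $\alpha$, the value $\widehat y_\alpha$ is a real polynomial of degree at most $D$
    in $(y_z)_{z\in R}$.
  \item A \emph{pseudo-expectation of degree $w$} is a linear functional $\pE$ on the polynomials of degree at most
    $w$ in variables $u_\ell$ indexed by grid lines, modulo $u_\ell^2=1$, such that $\pE[1]=1$ and $\pE[g^2]\geq0$
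    whenever $\deg g\leq w/2$. It \emph{fits $y$ on $S$} if $\pE[(u^{\partial\alpha}-y_\alpha)g]=0$ whenever
    $\alpha\in S$ and $\deg g\leq w-k$. Its \emph{prediction} at $\alpha$ is $\pE[u^{\partial\alpha}]$.
  \end{enumerate}
\end{definition}

Summing over the leaves of the decision tree shows that a $D$-local algorithm with labels $\pm1$ is a degree-$D$
estimator. Our estimators are more general than the usual low-degree ones (see~\cite{SW22}), since their coefficients
may depend arbitrarily on $R$. Pseudo-expectations are the feasible points of the sum-of-squares relaxation of the
search for a parity pattern.

\section{Statements of the main theorems}\label{sec:main}

For positive integers $m,D$ and $\rho\in(0,1)$, we use throughout the parameter
\[
  q\df4\rho\,m^{\theta}D^{1-\theta}.
\]
If $\rho=m^{-\theta-\eta}$ and $D\leq m^\eta$, then $q\leq4m^{-\eta\theta}$, which tends to $0$.

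\begin{theorem}[Lower bound]\label{thm:lower}
  The parity class has the following properties.
  \begin{enumerate}
  \item $\VCN_{k,k}(\cP)=1$, and empirical risk minimization adversarially $(\epsilon,\delta)$-learns $\cP$ whenever
    $m\geq10(k+\ln(1/\delta))/(\epsilon^2\rho)$, for all $\epsilon,\delta\in(0,1)$.
  \item For fixed $x$ and a uniformly random parity pattern $y$, every degree-$D$ estimator satisfies
    $\EE[(\widehat y_\alpha-y_\alpha)^2]\geq1-q$ for every $\alpha$. Every $D$-local algorithm satisfies
    $\EE[\dist(\widehat y,y)]\geq(1-q)/2$.
  \item If a $D$-local algorithm $(1/5,1/5)$-learns $\cP$ at $(m,\rho)$, then
    \[
      m\geq D\cdot(20D\rho)^{-(2^k-2)/k}.
    \]
  \end{enumerate}
\end{theorem}

\begin{theorem}[Matching upper bound]\label{thm:upper}
  Let $b>(2^k-2)/k$, let $d\in\NN$, let $\Lambda$ be finite and let $\epsilon,\delta\in(0,1)$. There are constants
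  $D,s,m_0$, depending only on these data and $k$, with the following property. For every class $\cH$ with labels in
  $\Lambda$ and $\VCN_{k,k}(\cH)\leq d$, some $D$-local algorithm adversarially $(\epsilon,\delta)$-learns $\cH$ at
  every $(m,\rho)$ with
  \[
    m\geq\max\{m_0,\rho^{-b}\}.
  \]
  The algorithm uses $O(m^{3k})$ arithmetic operations. It accesses $\cH$ only through $m^k$ requests for a set
  $\cH_{x'}$ with $x'\in\cE_s(\Omega)$.
\end{theorem}

\begin{theorem}[Lower bound, sum-of-squares version]\label{thm:sos}
  Suppose that $m\geq2$, that $q\leq1$, and that $w\df\lfloor D/(k2^{k+3}\log_2m)\rfloor$ is at least $k$. Let $R$ be
  $\rho$-random, let $U$ be the set of points of $[m]^k$ that are $D$-determined by $R$, and let $R'$ consist of the
  points of $R$ that lie in no cycle $Z\subseteq R$ with $|Z|\leq D$. Then
  \[
    \EE|U|\leq qm^k,\qquad\EE|R\setminus R'|\leq q\rho m^k,
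  \]
  and with probability at least $1-2^{1-D/4}$ both of the following hold.
  \begin{enumerate}
  \item Every parity pattern is fitted on $R$ by a pseudo-expectation of degree $w$ that predicts $0$ outside $U$.
  \item Every $y\in\{\pm1\}^{[m]^k}$ is fitted on $R'$ by a pseudo-expectation of degree $w$ that predicts $0$
    outside $U$.
  \end{enumerate}
\end{theorem}

For small $q$, the second item says that the relaxation fits arbitrary labels on almost all revealed entries while
predicting almost nothing. In the language of~\cite{CM25}, the relaxed class does not yet exhibit sample uniform
convergence at this density.

\section{Size controls the number of vertices of a circuit}

A circuit $Z$ generates a $(k-1)$-dimensional simplicial complex whose facets are the vertex sets of the points of
$Z$. Its faces of codimension one correspond to the lines meeting $Z$, and the $k$ axes properly color its vertices.
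It is thus a \emph{balanced minimal cycle complex} over $\mathbb Z/2$ in the sense of~\cite{Oba23}. Let $e(Z)$ be its
number of edges, that is, of pairs of vertices belonging to a common point of $Z$. For such complexes, the inequality
$2h_2\geq(k-1)h_1$ of the balanced lower bound theorem reads as follows.

\begin{theorem}[Oba~{\cite[Corollary~4.4]{Oba23}}]\label{thm:Oba}
  If $k\geq3$ and $Z\subseteq\NN^k$ is a circuit, then
  \[
    2e(Z)\geq3(k-1)v(Z)-2k(k-1).
  \]
\end{theorem}

We need a bound on points rather than edges. Summing over links, as in the McMullen--Perles--Walkup reduction, gives
one for normal pseudomanifolds (see~\cite{KN16}). The links of a circuit need not be circuits, so we first split
vertices.

\begin{proposition}\label{prop:circuit}
  Every circuit $Z\subseteq\NN^k$ satisfies $|Z|\geq2+\kappa_k(v(Z)-k)$.
\end{proposition}

\begin{proof}
  We use induction on $k$. For $k=2$, a circuit is the edge set of a simple cycle in a bipartite graph, so
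  $|Z|=v(Z)$, as required.

  Let $k\geq3$. We may assume that $v\df v(Z)$ is maximal among circuits of size $|Z|$. For a vertex $\nu=(i,a)$ of
  $Z$, the slice $Z_\nu\df\{\alpha\in Z\mid\alpha_i=a\}$ is a cycle when viewed in $\NN^{k-1}$. We claim that it is a
  circuit there.

  Otherwise it properly contains a cycle $C$ of $\NN^{k-1}$. Form $Z'$ from $Z$ by changing the $i$th coordinate of the
  points of $C$ to an unused value $a'$. Lines in direction $i$ contain as many points as before. Lines in other
  directions contain an even number of points, because $C$ and $Z_\nu\setminus C$ are cycles of $\NN^{k-1}$. So $Z'$
  is a cycle. Changing $a'$ back to $a$ is a bijection $Z'\to Z$ that takes cycles to cycles, since the preimage of a
  line is a disjoint union of lines. Hence $Z'$ is a circuit of the same size with $v+1$ vertices, a contradiction.

  Viewed in $\NN^{k-1}$, the slice $Z_\nu$ has $\deg(\nu)$ vertices, where $\deg(\nu)$ counts the edges at $\nu$. The
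  inductive hypothesis and Theorem~\ref{thm:Oba} give
  \begin{align*}
    k|Z|=\sum_\nu|Z_\nu|
    &\geq2v+\kappa_{k-1}\bigl(2e(Z)-(k-1)v\bigr)\\
    &\geq2v+2(k-1)\kappa_{k-1}(v-k)\\
    &=2v+(2^k-4)(v-k)=2k+(2^k-2)(v-k).\qedhere
  \end{align*}
\end{proof}

\begin{lemma}\label{lem:acyclic}
  If $Z\subseteq[m]^k$ is acyclic, then $v(Z)\leq\theta|Z|+k2^k|\partial Z|$.
\end{lemma}

\begin{proof}
  Let $Z^*\df\bigoplus_{\alpha\in Z}\prod_{i=1}^k\{0,\alpha_i\}$. Each box in this sum is a cycle, so
  $\partial Z^*=\varnothing$. Also $Z^*\cap[m]^k=Z$.

  Let $\beta\in Z^*\setminus Z$, let $S\neq\varnothing$ be the set of its zero coordinates and fix $i\in S$. An odd
  number of points of $Z$ agree with $\beta$ outside $S$. If we group them by lines in direction $i$, then one of these
  lines belongs to $\partial Z$. Thus $\beta$ arises from a line of $\partial Z$ by setting the free coordinate, and
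  possibly some others, to zero. It follows that $|Z^*\setminus Z|\leq2^{k-1}|\partial Z|$.

  Partition $Z^*$ into circuits. Since $Z$ is acyclic, each of them meets $Z^*\setminus Z$, so there are at most
  $2^{k-1}|\partial Z|$. By Proposition~\ref{prop:circuit}, a circuit $C$ has at most $\theta|C|+k$ vertices. Therefore
  $v(Z)\leq\theta|Z|+(\theta+k)2^{k-1}|\partial Z|$, which implies the claim.
\end{proof}

\section{Sparse samples determine few entries}

\begin{lemma}[Counting sets with a given boundary]\label{lem:count}
  Let $B$ be a set of grid lines, let $1\leq j\leq D$ and let $r\geq0$. Consider the acyclic sets $Z\subseteq[m]^k$
  with $|Z|=j$ and $\partial Z=B$ that have at most $\theta j+r$ vertices other than vertices of lines of $B$. The
  expected number of these contained in a $\rho$-random set is at most $m^r(q/2)^j$.
\end{lemma}

\begin{proof}
  Fix an order on the grid lines, and list the points of $Z$ as follows. If the points listed so far form
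  $Z'\subsetneq Z$, then $B\oplus\partial Z'=\partial(Z\setminus Z')$ is non-empty because $Z$ is acyclic. Its first
  line contains a point of $Z\setminus Z'$, and we list such a point next. The line is determined by $B$ and $Z'$, so
  the point is specified by its one remaining vertex.

  Call the step \emph{old} if that vertex already occurs in $B$ or $Z'$, and \emph{new} otherwise. A new step has at
  most $m$ choices. Every vertex occurring in $B$ or $Z'$ is a vertex of $Z$, and $Z$ has at most
  $D_0\df\min\{D,m\}$ vertices on each axis, so an old step has at most $D_0$ choices. At most $\theta j+r$ steps are
  new. Summing over the $2^j$ ways to designate steps as old or new, the number of sets is at most
  \[
    2^jD_0^j(m/D_0)^{\theta j+r}\leq m^r\bigl(2m^\theta D^{1-\theta}\bigr)^j.
  \]
  Each is contained in the random set with probability $\rho^j$.
\end{proof}

\begin{proposition}\label{prop:determined}
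  A fixed point of $[m]^k$ is $D$-determined by a $\rho$-random set with probability at most $q$.
\end{proposition}

\begin{proof}
  We may assume $q\leq1$. Suppose $\alpha$ is $D$-determined by $R$, and take a smallest $Z\subseteq R$ with
  $\partial Z=\partial\alpha$. Then $Z$ is acyclic and $1\leq|Z|\leq D$. If $\alpha\in Z$, then $Z=\{\alpha\}$.
  Otherwise $Z\cup\{\alpha\}$ is a cycle. It is a circuit, since each circuit in a partition of it must contain
  $\alpha$. By Proposition~\ref{prop:circuit}, in both cases $Z$ has at most $\theta|Z|$ vertices other than those of
  $\alpha$. Lemma~\ref{lem:count} with $B=\partial\alpha$ and $r=0$ bounds the probability by
  $\sum_{j\geq1}(q/2)^j\leq q$.
\end{proof}

\begin{proposition}\label{prop:iso}
  Under the hypotheses of Theorem~\ref{thm:sos}, with probability at least $1-2^{1-D/4}$,
  \begin{equation}\label{eq:iso}
    \text{every acyclic $Z\subseteq R$ with $|Z|\leq D$ and $|\partial Z|\leq w$ has $|Z|\leq D/2$.}
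  \end{equation}
\end{proposition}

\begin{proof}
  There are at most $(km^{k-1}+1)^w\leq m^{2kw}$ choices for $B=\partial Z$. By Lemma~\ref{lem:acyclic}, we may apply
  Lemma~\ref{lem:count} to each of them with $r=k2^kw$. The probability of failure is therefore at most
  \[
    m^{(2k+k2^k)w}\sum_{j>D/2}2^{-j}\leq m^{k2^{k+1}w}\,2^{1-D/2}\leq2^{1-D/4}.\qedhere
  \]
\end{proof}

Property~\eqref{eq:iso} is what the construction of Grigoriev~\cite{Gri01} and Schoenebeck~\cite{Sch08} requires. We
give their argument, adapted to our notation, in Appendix~\ref{sec:lit}.

\begin{lemma}\label{lem:pseudo}
  Suppose that $D\geq2$, that $w\geq k$ and that $R$ satisfies~\eqref{eq:iso}. Let $S\subseteq R$ and
  $y\in\{\pm1\}^{[m]^k}$ be such that $y^Z=1$ for every cycle $Z\subseteq S$ with $|Z|\leq D$. Then some
  pseudo-expectation of degree $w$ fits $y$ on $S$ and predicts $0$ at every point that is not $D$-determined by $R$.
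\end{lemma}

\section{Denser samples contain chains}

For $\alpha,\beta\in[m]^k$ and $S\subseteq[k]$, let $[\alpha,\beta]_S$ be the point that agrees with $\beta$ on $S$
and with $\alpha$ elsewhere.

\begin{definition}[Chains]
  An \emph{$L$-chain from $\alpha$} is a sequence $\beta^0=\alpha,\beta^1,\ldots,\beta^L$ in $[m]^k$. Its
  \emph{entries}, counted with multiplicity, are the $N\df(2^k-2)L+1$ points
  \[
    [\beta^{j-1},\beta^j]_S\quad(j\in[L],\ \varnothing\neq S\subsetneq[k])\qquad\text{and}\qquad\beta^L.
  \]
  It is \emph{non-degenerate} if $\beta^0_i,\ldots,\beta^L_i$ are distinct for every $i$.
\end{definition}

Together with $\alpha$, the entries of a non-degenerate chain form a stacked cross-polytopal sphere in the sense
of~\cite{KN16}, and they attain equality in Proposition~\ref{prop:circuit}.

\begin{lemma}[Sampling a revealed chain]\label{lem:sampler}
  Fix $a\in(0,\theta)$ and $L$ with $aN<kL$. There is a randomized procedure that, given $\alpha$ and
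  $R\subseteq[m]^k$, uses $O(m^{2k})$ operations and either fails or returns an $L$-chain from $\alpha$ with all entries
  in $R$. If $R$ is $p$-random with $p\geq m^{-a}$, then the law of its output is within $o(1)$ in total variation of
  the uniform law on $L$-chains from $\alpha$, uniformly in $p$ and $\alpha$ as $m\to\infty$.
\end{lemma}

\begin{proof}
  Let $n\df\lfloor(m-1)/L\rfloor$. For each $i$, choose uniformly at random disjoint $n$-element sets
  $V_i^1,\ldots,V_i^L\subseteq[m]\setminus\{\alpha_i\}$. Call a chain \emph{layered} if $\beta^j_i\in V^j_i$ for all
  $i\in[k]$ and $j\in[L]$. The procedure returns a uniformly random layered chain with all entries in $R$, and fails if
  there is none. Such chains are paths through $L$ layers of $n^k$ points each, so dynamic programming counts them and
  samples one in $O(m^{2k})$ operations.

  The law of the output is invariant under permutations of the axes' values that fix each $\alpha_i$. These act
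  transitively on non-degenerate chains from $\alpha$. So, conditionally on success, the output is a uniformly random
  non-degenerate chain. A uniformly random chain is degenerate with probability $O(1/m)$, and it remains to show that
  the procedure succeeds with probability $1-o(1)$.

  Fix the layers. For layered chains $\beta,\widetilde\beta$, let
  $W\df\{(j,i)\in[L]\times[k]\mid\beta^j_i=\widetilde\beta^j_i\}$ and let $c$ be their number of common entries. We
  claim that
  \begin{equation}\label{eq:overlap}
    c\leq\kappa|W|\qquad\text{unless }W=[L]\times[k].
  \end{equation}
  The layers of the coordinates of an entry determine its index, so a common entry has the same index in both chains.
  If this index is $(j,S)$, then $\{j\}\times S\subseteq W$. Put $r_j\df|W\cap(\{j\}\times[k])|$. Step $j$ then has at
  most $2^{r_j}-1$ common entries if $r_j<k$, and at most $2^k-2$ if $r_j=k$. Both bounds are at most $\kappa r_j$,
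  because $(2^r-1)/r$ increases with $r$ and $(2^{k-1}-1)/(k-1)\leq\kappa$.

  This proves~\eqref{eq:overlap} unless the final entry $\beta^L$ is common, in which case $r_L=k$. If
  $W\neq[L]\times[k]$, there is then some $j\geq2$ with $r_{j-1}<k=r_j$. Choose $i$ with $(j-1,i)\notin W$. The entry
  with index $(j,[k]\setminus\{i\})$ is not common, so step $j$ has at most $\kappa r_j-1$ common entries. This
  compensates for $\beta^L$ and proves~\eqref{eq:overlap}.

  Let $X$ count the layered chains with all entries in $R$. Two independent uniform layered chains have a prescribed
  agreement set $W$ with probability at most $n^{-|W|}$. Hence
  \[
    \frac{\EE[X^2]}{\EE[X]^2}=\EE_{\beta,\widetilde\beta}[p^{-c}]
    \leq1+\sum_{\varnothing\neq W\subsetneq[L]\times[k]}(np^\kappa)^{-|W|}+n^{-kL}p^{-N}=1+o(1),
  \]
  since $a\kappa<1$ and $aN<kL$. Finally, $\PP[X>0]\geq\EE[X]^2/\EE[X^2]$.
\end{proof}

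\section{Chains control correlation with hypotheses}

Averages, inner products and $\lVert\cdot\rVert_2$ on $[m]^k$ refer to the uniform probability measure. The \emph{box
norm} of $f\colon[m]^k\to\mathbb R$ is defined by
\[
  \lVert f\rVert_\square^{2^k}\df\EE_{\alpha,\beta}\prod_{S\subseteq[k]}f([\alpha,\beta]_S).
\]
We use the following standard consequence of the Cauchy--Schwarz inequality (see~\cite{BNS92,Gow07}). If each
$g_i\colon[m]^k\to[-1,1]$ is independent of the $i$th coordinate, then
\begin{equation}\label{eq:box}
  |\langle f,g_1\cdots g_k\rangle|\leq\lVert f\rVert_\square.
\end{equation}

\begin{lemma}\label{lem:chain}
  Let $f\colon[m]^k\to[-1,1]$ and let $L\geq2$ be even. For a uniformly random $\alpha$ and a uniformly random
  $L$-chain from $\alpha$ with entries $z_1,\ldots,z_N$,
  \[
    \EE\bigl[f(\alpha)f(z_1)\cdots f(z_N)\bigr]\geq\lVert f\rVert_\square^{2^kL}.
  \]
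\end{lemma}

\begin{proof}
  Define $(Kg)(\alpha)\df\EE_\beta\bigl[g(\beta)\prod_{\varnothing\neq S\subsetneq[k]}f([\alpha,\beta]_S)\bigr]$. The
  operator $K$ is self-adjoint, because $[\beta,\alpha]_S=[\alpha,\beta]_{[k]\setminus S}$. The left-hand side is
  $\langle f,K^Lf\rangle$, and $\langle f,Kf\rangle=\lVert f\rVert_\square^{2^k}$. Expand $f$ in an orthonormal
  eigenbasis of $K$, with coefficients $a_j$ and eigenvalues $\omega_j$. Since $\sum_ja_j^2\leq1$ and $L$ is even,
  Jensen's inequality, with the remaining mass placed at $0$, gives
  $\sum_ja_j^2\omega_j^L\geq(\sum_ja_j^2\omega_j)^L$.
\end{proof}

Finite dimension enters only through the next lemma. It is a version of the approximation theorem of Chernikov and
Towsner~\cite{CT20} in which the part common to all hypotheses is easy to compute. Appendix~\ref{sec:lit} has a short
proof.

\begin{lemma}\label{lem:structure}
  For all $k,d,\Lambda$ and $\xi>0$ there are $s,M$ such that the following holds whenever $\VCN_{k,k}(\cH)\leq d$ and
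  $x\in\cE_m(\Omega)$. From a random seed and $m^k$ sets $\cH_{x'}$ with $x'\in\cE_s(\Omega)$, one can compute in
  $O(m^k)$ operations a function $\tau\colon[m]^k\to[M]$. For every $h\in\cH_x$ there are functions
  $\psi_1,\ldots,\psi_k\colon[m]^k\to[M]$ and $h'\colon[m]^k\to\Lambda$, depending on $h$ and the seed, such that
  \begin{enumerate}
  \item $\psi_i$ is independent of the $i$th coordinate;
  \item $h'$ is constant on each level set of $(\tau,\psi_1,\ldots,\psi_k)$;
  \item $\EE[\dist(h,h')]\leq\xi$.
  \end{enumerate}
\end{lemma}

\section{Proof of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  A single point can receive either sign. On the other hand, $[2]^k$ is a cycle, so the labels of any parity pattern
  on it multiply to $1$. Thus $\VCN_{k,k}(\cP)=1$. The claim about empirical risk minimization is a union bound,
  carried out in Appendix~\ref{sec:calc}.

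  For the second item, write $y_\alpha=u^{\partial\alpha}$ with independent uniform signs $u_\ell$. For every
  $Z\subseteq[m]^k$,
  \[
    \EE[y_\alpha y^Z]=\EE[u^{\partial\alpha\oplus\partial Z}]=\One[\partial Z=\partial\alpha].
  \]
  Condition on $R$ and the seed, and suppose that $\alpha$ is not $D$-determined by $R$. The value $\widehat y_\alpha$
  is a linear combination of monomials $y^Z$ with $Z\subseteq R$ and $|Z|\leq D$, so
  $\EE[\widehat y_\alpha y_\alpha]=0$. Hence $\EE[(\widehat y_\alpha-y_\alpha)^2]\geq1$, and
  $\PP[\widehat y_\alpha\neq y_\alpha]=1/2$ if $\widehat y_\alpha$ is $\pm1$-valued.
  Proposition~\ref{prop:determined} now gives both bounds.

  For the third item, let each $\mu_i$ be uniform on $[n]$, and choose $F\in\cP$ by giving independent uniform signs to
  the lines that meet $[n]^k$ and the sign $1$ to all others. With probability tending to $1$ as $n\to\infty$, no
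  $x_i$ has a repeated coordinate. Conditionally on any such $x$, the pattern of $F$ is a uniformly random parity
  pattern. The learner has expected error at most $1/5+1/5$, so the second item gives $(1-q)/2\leq2/5$. Thus
  $20\rho m^\theta D^{1-\theta}\geq1$, which rearranges to the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sos}]
  Proposition~\ref{prop:determined} gives $\EE|U|\leq qm^k$. If $\alpha\in R\setminus R'$, then $\alpha\in R$ and
  $\alpha$ is $D$-determined by $R\setminus\{\alpha\}$. These two events are independent, so
  $\EE|R\setminus R'|\leq q\rho m^k$.

  By Proposition~\ref{prop:iso}, property~\eqref{eq:iso} holds with the stated probability. For the first item, apply
  Lemma~\ref{lem:pseudo} with $S=R$, noting that a parity pattern has $y^Z=u^{\partial Z}=1$ for every cycle $Z$. For
  the second, apply it with $S=R'$, which contains no cycle of size at most $D$.
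\end{proof}

The algorithm for Theorem~\ref{thm:upper} is a form of boosting, as in~\cite{TTV09}. The final comparison of losses
follows the loss indistinguishability argument of~\cite{GHKRW23}. Chains are what allow each step to be taken locally
at the threshold density.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  Fix $a$ with $1/b<a<\theta$. Since $aN=a\kappa kL+a$ and $a\kappa<1$, we can fix an even $L$ with $aN<kL$. Let
  $\xi\df\epsilon\delta/2$, and let $s,M$ be given by Lemma~\ref{lem:structure}. Put $A\df|\Lambda|M^{k+1}$ and choose
  a perfect square $T$ so large that $\sigma\df T^{-1/2}$ satisfies
  \begin{equation}\label{eq:T}
    2A\,(2|\Lambda|\sigma)^{1/(2^kL)}\leq\xi.
  \end{equation}
  We take $m_0$ sufficiently large in terms of these constants. Fix $x$ and $y$, and let
  $c_\lambda(\alpha)\df\One[y_\alpha\neq\lambda]$ be the cost of answering $\lambda$ at $\alpha$.

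  \medskip\noindent\emph{The algorithm.}
  Compute $\tau$ as in Lemma~\ref{lem:structure}. Define $p$ by $1-(1-p)^T=\rho$. Then
  $p\geq\rho/T\geq m^{-1/b}/T\geq m^{-a}$. For each $z\in R$, independently draw a subset of $\{0,\ldots,T-1\}$ that
  contains each element independently with probability $p$, conditioned to be non-empty. Place $z$ in $R_t$ for each
  $t$ in this subset. Since $R$ is $\rho$-random, the sets $R_0,\ldots,R_{T-1}$ are independent and $p$-random.

  The algorithm maintains estimates $P^t_\lambda\colon[m]^k\to[0,1]$ of the costs, starting from $P^0_\lambda=0$. In
  round $t=0,\ldots,T-1$, it does the following.
  \begin{enumerate}
  \item Let $h_t(\alpha)$ be the first label $\lambda$, in a fixed order, that minimizes $P^t_\lambda(\alpha)$. Let
    $\cQ_t$ be the partition of $[m]^k$ into level sets of $(\tau,h_t)$. Write
    $f^t_\lambda\df c_\lambda-P^t_\lambda$; this residual can be evaluated on $R$.
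  \item For each $\alpha$, run the procedure of Lemma~\ref{lem:sampler} on $\alpha$ and $R_t$. If it returns a chain
    whose entries $z_1,\ldots,z_N$ all lie in the cell of $\cQ_t$ containing $\alpha$, put
    $g^t_\lambda(\alpha)\df\prod_{j=1}^Nf^t_\lambda(z_j)$ for each $\lambda$. Otherwise put $g^t_\lambda(\alpha)\df0$.
  \item Let $P^{t+1}_\lambda$ be $P^t_\lambda+\sigma g^t_\lambda$, truncated to $[0,1]$.
  \end{enumerate}
  The output is $\widehat y\df h_{t^*}$ for an independent uniformly random $t^*\in\{0,\ldots,T-1\}$.

  \medskip\noindent\emph{Locality and running time.}
  Neither $\tau$ nor the chains depend on the labels. The vector $(P^{t+1}_\lambda(\alpha))_\lambda$ is determined by
  the vectors $(P^t_\lambda)_\lambda$ at $\alpha,z_1,\ldots,z_N$ and the labels at $z_1,\ldots,z_N$. By induction,
  $(P^t_\lambda(\alpha))_\lambda$ depends on at most $(N+1)^t-1$ labels. So the algorithm is $D$-local with
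  $D\df(N+1)^T$. Its running time is dominated by $Tm^k$ calls to the procedure of Lemma~\ref{lem:sampler}.

  \medskip\noindent\emph{The residuals have small box norm.}
  Truncation does not increase the distance to $c_\lambda$, and $|g^t_\lambda|\leq1$. Therefore
  \[
    \lVert f^{t+1}_\lambda\rVert_2^2
    \leq\lVert f^t_\lambda\rVert_2^2-2\sigma\langle f^t_\lambda,g^t_\lambda\rangle+\sigma^2.
  \]
  Summing over $t$ and using $\lVert f^0_\lambda\rVert_2\leq1$, we obtain
  \begin{equation}\label{eq:energy}
    \frac1T\sum_{t=0}^{T-1}\langle f^t_\lambda,g^t_\lambda\rangle\leq\frac1{2\sigma T}+\frac\sigma2=\sigma.
  \end{equation}

  Condition on $\tau$, on $R_0,\ldots,R_{t-1}$ and on the chains of the earlier rounds. This fixes $f^t_\lambda$ and
  $\cQ_t$, while $R_t$ remains $p$-random. By Lemma~\ref{lem:sampler}, replacing the sampled chain by a uniformly random
  one changes the expectation of each $g^t_\lambda(\alpha)$ by at most $\sigma$, provided $m_0$ is large. Splitting
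  according to the cell of $\alpha$, and applying Lemma~\ref{lem:chain} to each $f^t_\lambda\One_Q$, we find that the
  conditional expectation of $\langle f^t_\lambda,g^t_\lambda\rangle$ is at least
  \[
    \sum_{Q\in\cQ_t}\lVert f^t_\lambda\One_Q\rVert_\square^{2^kL}-\sigma.
  \]
  Let $\Delta_t\df\max_{\lambda\in\Lambda,\,Q\in\cQ_t}\lVert f^t_\lambda\One_Q\rVert_\square$. Taking expectations
  in~\eqref{eq:energy} and summing over $\lambda$ gives $\EE[\Delta_{t^*}^{2^kL}]\leq2|\Lambda|\sigma$. By Jensen's
  inequality and~\eqref{eq:T},
  \begin{equation}\label{eq:Delta}
    2A\,\EE[\Delta_{t^*}]\leq\xi.
  \end{equation}

  \medskip\noindent\emph{Comparison with the best hypothesis.}
  Let $h\in\cH_x$ minimize $\dist(h,y)$, and let $h',\psi_1,\ldots,\psi_k$ be given by Lemma~\ref{lem:structure}. Fix
  $t$. The sets
  \[
    Q\cap\{\psi_1=j_1\}\cap\cdots\cap\{\psi_k=j_k\}\qquad(Q\in\cQ_t,\ j_1,\ldots,j_k\in[M])
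  \]
  partition $[m]^k$ into at most $A$ parts, and both $h_t$ and $h'$ are constant on each part. By~\eqref{eq:box},
  applied to $f^t_\lambda\One_Q$, the inner product of $f^t_\lambda$ with the indicator of a part is at most $\Delta_t$
  in absolute value. So for each $\bar h\in\{h_t,h'\}$,
  \[
    \Bigl|\dist(\bar h,y)-\EE_\alpha\bigl[P^t_{\bar h(\alpha)}(\alpha)\bigr]\Bigr|
    =\Bigl|\EE_\alpha\bigl[f^t_{\bar h(\alpha)}(\alpha)\bigr]\Bigr|\leq A\Delta_t.
  \]
  The definition of $h_t$ gives $P^t_{h_t(\alpha)}(\alpha)\leq P^t_{h'(\alpha)}(\alpha)$ for every $\alpha$. Hence
  \[
    \dist(\widehat y,y)\leq\dist(h',y)+2A\Delta_{t^*}\leq\dist(h,y)+\bigl(\dist(h,h')+2A\Delta_{t^*}\bigr).
  \]
  The term in parentheses is non-negative. By Lemma~\ref{lem:structure} and~\eqref{eq:Delta}, its expectation is at
  most $2\xi=\epsilon\delta$. By Markov's inequality, it exceeds $\epsilon$ with probability at most $\delta$.
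\end{proof}

\appendix

\section{Proofs adapted from the literature}\label{sec:lit}

\begin{proof}[Proof of Lemma~\ref{lem:pseudo}]
  Call a set $B$ of at most $w$ grid lines \emph{derivable} if $B=\partial Z$ for some $Z\subseteq S$ with
  $|Z|\leq D/2$. Put $\pE[u^B]\df y^Z$ in this case, and $\pE[u^B]\df0$ otherwise. The symmetric difference of two
  choices of $Z$ is empty or a cycle of size at most $D$, so this is well defined. Clearly $\pE[1]=1$, and the
  prediction is $0$ at points that are not $D$-determined. Moreover,
  \begin{equation}\label{eq:closure}
    \text{if $Z\subseteq S$, $|Z|\leq D$ and $|\partial Z|\leq w$, then $\partial Z$ is derivable and
    $\pE[u^{\partial Z}]=y^Z$.}
  \end{equation}
  Indeed, deleting cycles from $Z$ changes neither $\partial Z$ nor $y^Z$, and by~\eqref{eq:iso} the acyclic set that
  remains has size at most $D/2$.

  Let $\alpha\in S$ and $|B|\leq w-k$. If one of $B$ and $B\oplus\partial\alpha$ is derivable using $Z$, then
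  applying~\eqref{eq:closure} to $Z\oplus\{\alpha\}$ shows that so is the other, and that
  $\pE[u^{B\oplus\partial\alpha}]=y_\alpha\pE[u^B]$. If neither is derivable, both sides vanish. Thus $\pE$ fits $y$ on
  $S$.

  For sets $B,B'$ of at most $w/2$ grid lines, write $B\sim B'$ if $B\oplus B'$ is derivable. By~\eqref{eq:closure},
  this is an equivalence relation, and $\pE[u^{B\oplus B'}]=\pE[u^{B\oplus B_0}]\,\pE[u^{B'\oplus B_0}]$ whenever
  $B\sim B_0\sim B'$. Letting $B_0$ range over representatives of the classes, we get
  \[
    \pE\Bigl[\Bigl(\sum_Ba_Bu^B\Bigr)^2\Bigr]
    =\sum_{B_0}\Bigl(\sum_{B\sim B_0}a_B\,\pE[u^{B\oplus B_0}]\Bigr)^2\geq0.\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
  By~\cite[Lemma~7.8]{CM25}, whose binary case goes back to~\cite{CPT19}, every $x'\in\cE_s(\Omega)$ satisfies
  \[
    \log_2|\cH_{x'}|=O_{k,|\Lambda|}\bigl(s^{k-1/(d+1)^{k-1}}\log s\bigr)\qquad(s\geq2).
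  \]
  Choose $s$ so that this is at most $\xi s^k$, and let $M\df2^{|\Lambda|^{s^k}}$. We run the halving algorithm
  (see~\cite{Lit88}) on a random subgrid.

  The seed consists of independent uniformly random maps $\phi_1,\ldots,\phi_k\colon[s]\to[m]$ and an independent
  uniformly random $\beta\in[s]^k$. For $\alpha\in[m]^k$, reset each $\phi_i(\beta_i)$ to $\alpha_i$, and let
  $\phi^\alpha\colon[s]^k\to[m]^k$ be the product of the resulting maps. Thus $\phi^\alpha(\beta)=\alpha$. Put
  \[
    \tau(\alpha)\df\{\bar h\circ\phi^\alpha\mid\bar h\in\cH_x\}\subseteq\Lambda^{[s]^k}.
  \]
  This set has the form $\cH_{x'}$ with $x'\in\cE_s(\Omega)$, and it takes at most $M$ values.

  Given $h$, consider the members of $\tau(\alpha)$ that agree with $h\circ\phi^\alpha$ at all positions
  lexicographically before $\beta$. Let $h'(\alpha)$ be their most frequent value at $\beta$, with ties broken by a
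  fixed order. Let $\psi_i(\alpha)$ be the restriction of $h\circ\phi^\alpha$ to the positions whose $i$th coordinate
  differs from $\beta_i$. This takes at most $M$ values and does not depend on $\alpha_i$. Every position other than
  $\beta$ is covered by some $\psi_i$, so $h'(\alpha)$ is determined by
  $\tau(\alpha),\psi_1(\alpha),\ldots,\psi_k(\alpha)$.

  Now let $\alpha$ be uniformly random. The modified maps are then uniformly random and independent of $\beta$.
  Condition on them; this fixes $\tau(\alpha)$ and its member $h\circ\phi^\alpha$. Go through the positions of $[s]^k$
  in order, keeping only the members of $\tau(\alpha)$ that agree with $h\circ\phi^\alpha$ so far. At each position
  where the most frequent value is wrong, at least half of the remaining members are discarded. Since
  $h\circ\phi^\alpha$ always remains, there are at most $\log_2|\tau(\alpha)|\leq\xi s^k$ such positions. We have
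  $h'(\alpha)\neq h(\alpha)$ exactly when $\beta$ is one of them, so $\EE[\dist(h,h')]\leq\xi$.
\end{proof}

\section{Calculations}\label{sec:calc}

We verify the bound on empirical risk minimization in Theorem~\ref{thm:lower}. Fix $x$ and $y$. For $h\in\cP_x$, let
$X_h$ count the points of $R$ where $h$ and $y$ differ. This is a binomial variable with mean $\rho m^k\dist(h,y)$ and
variance at most $\rho m^k$. By Bernstein's inequality,
\[
  \PP\Bigl[\bigl|X_h-\EE[X_h]\bigr|>\frac{\epsilon\rho m^k}{2}\Bigr]
  \leq2\exp\Bigl(-\frac{\epsilon^2\rho m^k}{10}\Bigr).
\]
There are at most $2^{km^{k-1}}$ parity patterns. If $\epsilon^2\rho m\geq10(k+\ln(1/\delta))$, then $m\geq20$, and
the probability that some $h$ has such a deviation is at most
\[
  2^{km^{k-1}+1}\exp\bigl(-m^{k-1}(k+\ln(1/\delta))\bigr)\leq\delta.
\]
When there is no such deviation, any $h$ that minimizes $X_h$ satisfies
$\dist(h,y)\leq\min_{\bar h\in\cP_x}\dist(\bar h,y)+\epsilon$.

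\end{document}
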